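\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}
\def\Test{\textsc{Test}}

\title{Phase Transitions in Linear Bandits\\ under Gap-Adjusted Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear bandit has $\rho$-gap-adjusted misspecification if the error of the linear model at each action is at most $\rho$ times the suboptimality gap of that action. For $k$ actions in $\R^d$ and $\rho\le 1/(16\sqrt d)$, \citet{liu2025} bound the regret by $O(\sqrt{dT\log(kT)})$ and by $O(d\log(kT)/\Delta)$. We determine how far these bounds extend. Write $\rho=a/\sqrt d$. Both bounds are attainable for every constant $a<1$, and neither is attainable for any constant $a\ge1$. Near the threshold, the factor $d$ becomes $d/(1-a)^{5/2}$, and the exponent $5/2$ is exact. This growth stops at $d^2$, which remains the correct factor for $1\le a<8^{1/4}\approx1.68$. For $2<a<96^{1/6}\approx2.14$ the correct factor is $d^3$. In each range, our upper and lower bounds on the coefficient of $(\log T)/\Delta$ match up to constants along an infinite sequence of dimensions, and our minimax bounds match up to $\sqrt{\log(kT)}$. The upper bounds come from a new algorithm that tests guesses of the optimal reward. The lower bounds place scaled copies of algebraic codes on a paraboloid.
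\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic linear bandit, a learner uses $d$ features to choose among a much larger number $k$ of actions. At each round $t\in[T]$ it picks $x_t$ from a known set $\cX\subset\R^d$ and observes $y_t=f_0(x_t)+\eta_t$, where $\eta_t$ is noise. With $f^*=\max_{x\in\cX}f_0(x)$, its regret is
\[
R_T=\sum_{t=1}^T\big(f^*-f_0(x_t)\big).
\]
When $f_0$ is linear, the regret depends on $k$ only through its logarithm. \citet{liu2023} proposed a relaxation of linearity that preserves this benefit.

\begin{definition}[$\rho$-Gap-Adjusted Misspecification]\label{def:gam}
For $0\le\rho<1$, the function $f_0$ is a \emph{$\rho$-GAM instance} if some linear function $\ell(x)=w_*^\top x$ satisfies
\[
|\ell(x)-f_0(x)|\le\rho\,\big(f^*-f_0(x)\big)\qquad\text{for all }x\in\cX.
\]
\end{definition}

\citet{liu2025} analyze phased elimination under the condition $\rho\le1/(16\sqrt d)$. Their two guarantees are the case $K=d$ of
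\begin{equation}\label{eq:form}
\E R_T\le C\min\left\{\sqrt{KT\log(kT)},\ \frac{K\log(kT)}{\Delta}\right\},
\end{equation}
where $\Delta$ is the gap between the best and the second best action. They describe the constant $16$ as technical. The known impossibility result requires $\rho$ to exceed $1/\sqrt d$ by a logarithmic factor \citep{hliu2024}. It is therefore natural to guess that \eqref{eq:form} holds with $K=d$ whenever $\rho\sqrt d$ is bounded, at the cost of a larger $C$.

This guess is false. The constant $a=\rho\sqrt d$ controls the \emph{exponent} of $d$ in the regret. Define
\begin{equation}\label{eq:K}
K(d,a)=
\begin{cases}
d\,(1-a)^{-5/2}, & 0\le a\le 1-d^{-2/5},\\
d^2, & 1-d^{-2/5}\le a\le1.68,\\
d^3, & 2.01\le a\le2.13.
\end{cases}
\end{equation}

\begin{theorem}[Phase Transitions]\label{thm:main}
There are universal constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, let $a$ lie in one of the ranges in \eqref{eq:K}, and set $\rho=a/\sqrt d$ and $K=K(d,a)$. Under Assumptions \ref{ass:bound} and \ref{ass:noise}:
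\begin{enumerate}
\item[(a)] For every finite $\cX\subset\R^d$, there is an algorithm that satisfies \eqref{eq:form} on all $\rho$-GAM instances.
\item[(b)] If $d-1$ is a power of $4$, there is a set $\cX\subset\R^d$ of $k\le d^3$ actions on which two lower bounds hold. First, for every algorithm and every $T\ge K$, some $\rho$-GAM instance has $\E R_T\ge c\sqrt{KT}$. Second, for every $\Delta\in(0,1/32]$ there is an exactly linear instance with gap $\Delta$ on which every $\rho$-consistent algorithm has
\[
\liminf_{T\to\infty}\frac{\E R_T}{\log T}\ge\frac{cK}{\Delta}.
\]
\end{enumerate}
\end{theorem}

An algorithm is \emph{$\rho$-consistent} if $\E R_T\le T^{o(1)}$ on each $\rho$-GAM instance with a unique optimal action. If $C$ and $d_0$ may depend on $a$, the last two ranges extend to $a<8^{1/4}$ and to $2<a<96^{1/6}$.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We find the sharp threshold for both phased elimination guarantees of \citet{liu2025}. With a different algorithm, their constant $1/16$ can be replaced by any constant below $1$. No algorithm reaches $1$.
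\item We describe the whole transition at this threshold. The optimal factor diverges with exponent $5/2$ and saturates when $1-a$ is of order $d^{-2/5}$.
\item We identify two plateaus beyond the threshold, at heights $d^2$ and $d^3$. A $\rho$-consistent algorithm pays these factors even when the true reward is linear.
\end{itemize}

\noindent\textbf{Technical novelty.}
\begin{enumerate}
\item The usual analysis of elimination charges the approximation error several times, which loses a constant factor in $\rho$. We instead keep one convex set of reward functions for each possible optimal action and compare each with their weighted average. The average is not linear, but the learner knows it. It therefore adds one to the rank of a matrix and nothing to the approximation error.
\item The exponent $5/2$ comes from the dependence of the error on the gap. Detecting a signal of relative size $1-a$ accounts for $(1-a)^{-2}$. In addition, the unknown optimal value determines which actions are informative, and the learner must explore about $(1-a)^{-1/2}$ groups of actions separately. A covariance argument shows that this many groups always suffice.
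\end{enumerate}

Section \ref{sec:rw} discusses earlier work, and Section \ref{sec:pre} gives the setting and the algorithms. Section \ref{sec:upper} proves Theorem \ref{thm:main}(a), Section \ref{sec:lower} proves Theorem \ref{thm:main}(b), and Section \ref{sec:conclusion} lists what remains open. Standard tools are stated in Appendix \ref{app:tech}.

\section{Related Work}\label{sec:rw}

\citet{liu2023} introduced gap-adjusted misspecification and showed that LinUCB \citep{abbasi2011} tolerates $\rho=O(1/(d\sqrt{\log T}))$. \citet{liu2025} and \citet{hliu2024} independently reached $\rho=O(1/\sqrt d)$ by elimination. The latter paper also shows that this order is optimal up to a logarithmic factor.

That lower bound follows the constructions of \citet{du2020} and \citet{lsw2020} for uniform misspecification, as does the gap-dependent lower bound of \citet{zhang2023}. These constructions use $k$ random unit vectors, whose inner products are as large as $\sqrt{\log k/d}$. They do not apply when $\rho\sqrt d$ stays bounded and $k$ grows. We use the codes of \citet{kerdock1972} and \citet{dg1975} instead. To our knowledge, neither the sharp threshold nor a matching pair of bounds beyond it was previously known.

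Our upper bounds borrow from the theory of these codes. The inequality between trace and rank underlies the bound of \citet{welch1974}, and \citet{russo2016} use it to bound the information ratio of linear bandits. Applying a polynomial to the entries first is the method of \citet{alon2009}. \citet{barvinok2014} uses Chebyshev polynomials in a similar way to approximate convex bodies by polytopes. Upper bounds that rise in powers of $d$ are familiar for spherical codes \citep{levenshtein1998}.

Choosing the exploration distribution through a saddle point is the idea of exploration by optimization \citep{lg2021,foster2022,xu2023}. Grouping models into convex sets appears in \citet{hliu2025}. Discarding a hypothesis when its promised regret bound fails is common in model selection; see \citet{pacchiano2020}. We give a direct analysis that does not require results from these papers.

\section{Preliminaries}\label{sec:pre}

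\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. A family of unit vectors has \emph{coherence} at most $\mu$ if $|\langle v,v'\rangle|\le\mu$ for all distinct members $v,v'$. For a square matrix $U$ and a distribution $\nu$ on its index set, let
\[
\|U\|_\nu=\Big(\sum_{x,z}\nu_x\nu_zU_{xz}^2\Big)^{1/2}.
\]
The Chebyshev polynomial of degree $j$ is denoted by $\mathsf C_j$. It has leading coefficient $2^{j-1}$, is even or odd, satisfies $|\mathsf C_j|\le1$ on $[-1,1]$ and $\mathsf C_j(1)=1$, and is increasing and convex on $[1,\infty)$.

\subsection{Problem Setup}

The learner knows $\cX$, $T$ and $\rho$, where $k=|\cX|\ge2$ and $T\ge2$. A $\rho$-GAM instance is also $\rho'$-GAM for $\rho'\in[\rho,1)$, so an upper bound on $\rho$ is enough. The learner does not know $\Delta$. If the optimal action is not unique, then $\Delta=0$ and the second bound in \eqref{eq:form} is vacuous.

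Our upper bounds allow $\ell$ in Definition \ref{def:gam} to be affine. They therefore cover the weak form of GAM in \citet[Appendix B]{liu2025}. Our lower bounds use linear $\ell$, unique optimal actions, and features and parameters whose norms are bounded by universal constants.

\subsection{Assumptions}

\begin{assumption}[Boundedness]\label{ass:bound}
The function $f_0$ takes values in $[-1/2,1/2]$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
Given the past and $x_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. In all lower bounds it is standard Gaussian.
\end{assumption}

\subsection{Algorithms}

The algorithms have two parameters, $D\ge1$ and $\theta\in(0,1/2]$, which are set in Theorem \ref{thm:upper}. Put
\[
\delta=T^{-2},\qquad \beta=1/20,\qquad B=40D\log(k/\delta^2).
\]

The basic subroutine receives a set $\cA\subseteq\cX$, a level $u\le1/2$ and a scale $h\le1/8$. It tests the hypothesis that $\cA$ contains an optimal action and that $0\le u-f^*\le\theta h$. For $x\in\cA$, let $\cG_x$ be the set of functions $g:\cA\to[0,1]$ such that $g(x)=\min g\le\theta h$ and, for some affine $\lambda$,
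\begin{equation}\label{eq:G}
|\lambda(z)-g(z)|\le\rho\,\big(g(z)-g(x)\big)\qquad\text{for all }z\in\cA.
\end{equation}
These constraints are linear in $(g,\lambda)$, so $\cG_x$ is a polytope. It contains the zero function. If the hypothesis holds with optimal action $x_*\in\cA$, then $u-f_0\in\cG_{x_*}$.

Given a distribution $p$ on $\cA$ and functions $g_x\in\cG_x$, define
\[
\bar g=\sum_xp_xg_x,\qquad b_x=g_x-\bar g,\qquad V=\sum_xp_xb_x^2.
\]
With $\alpha=h/(2D)$, define for each distribution $q$ on $\cA$
\begin{equation}\label{eq:F}
F_p\big(q,(g_x)_x\big)=\sum_{z\in\cA}q(z)\big[2\alpha\bar g(z)-V(z)\big].
\end{equation}
This function is continuous, linear in $q$ and concave in $(g_x)_x$, and both domains are compact and convex. It therefore has a saddle point, with $q$ minimizing and $(g_x)_x$ maximizing. We fix a measurable rule for selecting one.

\begin{algorithm}[ht]
\caption{$\Test(\cA,u,h)$}\label{alg:test}
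\begin{algorithmic}[1]
\STATE Set $n=\lceil B/h^2\rceil$ and $W_x=1$ for all $x\in\cA$.
\FOR{$t=1,\dots,n$}
\STATE Set $p_x=W_x/\sum_{x'}W_{x'}$ and find a saddle point $(q,(g_x)_x)$ of $F_p$.
\STATE Play $x_t\sim q$ and observe $y_t$.
\STATE For every $x\in\cA$, multiply $W_x$ by $\exp(\psi_x)$, where
\[
\psi_x=\beta\Big[b_x(x_t)\big(u-y_t-g_x(x_t)\big)+\alpha g_x(x_t)\Big]+2\beta^2\big(b_x(x_t)-\alpha\big)^2.
\]
\STATE If $\sum_{s\le t}(u-y_s)>3hn$, stop and \textbf{reject}.
\ENDFOR
\STATE \textbf{Accept}.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} uses these tests to lower an upper bound on $f^*$. In each phase it also tries to certify that one action is optimal. It halts when the horizon is reached.

\begin{algorithm}[ht]
\caption{Level Search}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $u=1/2$ and $h=1/8$.
\LOOP
\STATE While $\Test(\cX,u,h)$ rejects, set $u\leftarrow u-\theta h$.\label{line:descend}
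\STATE Let $\hat x$ be a most played action in the call that accepted.
\STATE Run $\Test(\cX\setminus\{\hat x\},\,u-i\theta h,\,h)$ for $i=0,1,\dots,\lfloor4/\theta\rfloor$.\label{line:verify}
\STATE If all calls in line \ref{line:verify} reject, play $\hat x$ forever. Otherwise set $h\leftarrow h/2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Results of the Level Search Algorithm}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose that the parameters satisfy one of the following conditions.
\begin{enumerate}
\item[(i)] $\eps:=1-\rho\sqrt{d+2}>0$, $\theta=1/2$ and $D=256(d+2)\eps^{-5/2}$.
\item[(ii)] $\rho':=\rho/(1-\theta)\in(0,1/2]$ and, for some integer $j\ge2$ with $N_j=\binom{d+1+j}{j}$,
\[
\eps:=1-\frac{\sqrt{N_j}}{\mathsf C_j(1/\rho')}>0\qquad\text{and}\qquad D=\frac{64N_j}{\eps^2}.
\]
\end{enumerate}
Then, for a universal constant $C$, Algorithm \ref{alg:main} satisfies on every $\rho$-GAM instance
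\[
\E R_T\le\frac C\theta\min\left\{\sqrt{DT\log(kT)},\ \frac{D\log(kT)}{\Delta}\right\}.
\]
\end{theorem}

\begin{remark}\label{rem:aj}
Fix $a>0$, $j$ and $\theta$, and let $\rho=a/\sqrt d$. As $d\to\infty$,
\[
\frac{\sqrt{N_j}}{\mathsf C_j(1/\rho')}\longrightarrow\left(\frac{a}{(1-\theta)a_j}\right)^j,
\qquad\text{where } a_j=\big(2^{j-1}\sqrt{j!}\big)^{1/j}.
\]
If $a<a_j$, a small constant $\theta$ makes the limit less than $1$. Condition (ii) then holds for all large $d$, with $D=O(d^j)$. We have $a_2=8^{1/4}=1.681\ldots$ and $a_3=96^{1/6}=2.139\ldots$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $1-a\ge d^{-2/5}$ and $d\ge4$, then
\[
1-\rho\sqrt{d+2}\ge1-a-1/d\ge(1-a)/2,
\]
so condition (i) gives $D=O(d(1-a)^{-5/2})$. In the second range, increase $a$ to $1.68$ and apply Remark \ref{rem:aj} with $j=2$. In the third, increase $a$ to $2.13$ and take $j=3$.
\end{proof}

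\subsection{Regret Analysis}

We derive Theorem \ref{thm:upper} from the following description of one test, which is proved in Section \ref{sec:conf}.

\begin{lemma}[Guarantees of a Test]\label{lem:test}
Under the conditions of Theorem \ref{thm:upper}, and conditionally on the history before the call, $\Test(\cA,u,h)$ has the following properties with probability at least $1-4\delta$.
\begin{enumerate}
\item[(a)] If $\cA$ contains an optimal action and $0\le u-f^*\le\theta h$, it accepts.
\item[(b)] If it accepts, the average of $u-f_0(x_t)$ over its rounds is at most $4h$.
\item[(c)] If $u\ge f^*-4h$, its regret is at most $10B/h$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For the analysis, let the last call run to completion; this can only increase the regret. At most $T$ calls are started. With probability at least $1-4/T$, all of them satisfy Lemma \ref{lem:test}. The complementary event contributes at most $4$ to $\E R_T$, so we work on the good event. A \emph{phase} is one pass through the loop.

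\textbf{Step 1: The level tracks $f^*$.}
We claim that $0\le u-f^*\le8h$ at the start of every phase. This holds initially by Assumption \ref{ass:bound}. By (a), a rejection in line \ref{line:descend} implies $u-f^*>\theta h$, so the update preserves $u\ge f^*$. Hence a phase has at most $8/\theta$ such rejections. On acceptance, (b) gives
\begin{equation}\label{eq:bracket}
u-4h\le f^*\le u,
\end{equation}
which is the claim for the next scale $h/2$.

\textbf{Step 2: Commitment is correct and timely.}
Suppose that $\hat x$ is not optimal. Then $\cX\setminus\{\hat x\}$ contains an optimal action. By \eqref{eq:bracket}, some level $u'$ in line \ref{line:verify} satisfies $0\le u'-f^*\le\theta h$, and that call accepts. Thus the algorithm commits only to optimal actions.

Now suppose that $8h<\Delta$. By (b) and $u\ge f^*$, the accepting call in line \ref{line:descend} has average regret less than $\Delta/2$. It plays the optimal action in more than half of its rounds, so $\hat x$ is optimal. Every level $u'$ in line \ref{line:verify} is at least $f^*-4h$. Hence $u'-f_0(x)\ge\Delta-4h>4h$ for all $x\ne\hat x$. By (b), all these calls reject, and the algorithm commits.

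\textbf{Step 3: Sum over phases.}
A phase makes at most $12/\theta+2\le13/\theta$ calls, all at levels at least $f^*-4h$. By (c), its regret is at most $130B/(\theta h)$. If $h_0$ is the scale of the last phase started, then
\[
R_T\le\frac{260B}{\theta h_0}.
\]
If $h_0=1/8$, then $R_T\le\min\{T,2080B/\theta\}\le46\sqrt{BT}/\theta$. Otherwise the preceding phase completed a call of at least $B/(2h_0)^2$ rounds. This gives $h_0\ge\frac12\sqrt{B/T}$ and $R_T\le520\sqrt{BT}/\theta$.

Finally, Step 2 and $\Delta\le1$ give $h_0\ge\Delta/16$, so $R_T\le4160B/(\theta\Delta)$. Since $B\le160D\log(kT)$, the theorem follows.
\end{proof}

\subsection{Confidence Analysis}\label{sec:conf}

The geometry of the problem enters only through the next lemma, which is proved in Section \ref{sec:var}. It says that the candidate functions either agree that some action is good or disagree substantially about some action.

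\begin{lemma}[Disagreement]\label{lem:var}
Assume condition (i) or (ii) of Theorem \ref{thm:upper}. For every distribution $p$ on $\cA$ and every choice of $g_x\in\cG_x$, some $z\in\cA$ satisfies
\[
\bar g(z)\le h\qquad\text{or}\qquad V(z)\ge\bar g(z)^2/D.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:test}]
By Lemma \ref{lem:ville}, all partial sums of the noise during the call lie in $[-hn,hn]$, except with probability $2e^{-h^2n/2}\le2\delta$. On this event, $\sum_{s\le t}(u-f_0(x_s))\le4hn$ after every round $t$ at which the call does not reject. Taking $t=n$ proves (b). For (c), apply this bound just before the last round, and use $f^*-u\le4h$. The regret is at most $8hn+1\le10B/h$.

For (a), let $x_*\in\cA$ be optimal and put $g=u-f_0\in\cG_{x_*}$. Fix a round and condition on its past. The saddle point has two useful properties. First, $q$ minimizes \eqref{eq:F}. The action supplied by Lemma \ref{lem:var} has either $\bar g(z)\le h$ or $V(z)\ge h\bar g(z)/D=2\alpha\bar g(z)$. Therefore
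\begin{equation}\label{eq:value}
\E_{z\sim q}\big[2\alpha\bar g(z)-V(z)\big]\le2\alpha h.
\end{equation}
Second, the derivative of \eqref{eq:F} with respect to $g_x(z)$ is $2p_xq(z)(\alpha-b_x(z))$. Since $p_{x_*}>0$ and $g\in\cG_{x_*}$, first-order optimality gives
\begin{equation}\label{eq:foc}
\E_{z\sim q}\big[(b_{x_*}(z)-\alpha)(g(z)-g_{x_*}(z))\big]\ge0.
\end{equation}

Below, all functions are evaluated at $x_t$, and $e_x=g-g_x$. Note that $|b_x|\le1$, $|e_x|\le1$, $\alpha\le h\le1$, and $u-y_t-g_x=e_x-\eta_t$.

\textbf{Step 1: The weight of $x_*$ stays large.}
Let $c=b_{x_*}-\alpha$. By the definition of $\psi_{x_*}$,
\[
\beta\alpha(u-y_t)-\psi_{x_*}=-\beta c\,(e_{x_*}-\eta_t)-2\beta^2c^2.
\]
We use sub-Gaussianity and then the inequality $e^{s-s^2}\le1+s$ for $|s|\le1/2$:
\[
\E\big[e^{\beta\alpha(u-y_t)-\psi_{x_*}}\mid x_t\big]
\le\exp\big(-\beta ce_{x_*}-\tfrac32\beta^2c^2\big)\le1-\beta ce_{x_*}.
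\]
By \eqref{eq:foc}, the average of the right side over $x_t\sim q$ is at most $1$. Hence
\begin{equation}\label{eq:mart1}
W_{x_*}^{-1}\exp\Big(\beta\alpha\sum_{s\le t}(u-y_s)\Big)
\end{equation}
is a nonnegative supermartingale starting at $1$. Here the weights are taken after round $t$.

\textbf{Step 2: The total weight grows slowly.}
Let $m_x=b_x^2+\alpha^2\le2$. Since $(b_x-\alpha)^2\le2m_x$, sub-Gaussianity gives
\[
\E[e^{\psi_x}\mid x_t]\le e^{\phi_x},\qquad \phi_x=\beta(b_xe_x+\alpha g_x)+5\beta^2m_x.
\]
We have $|\phi_x|\le\beta\sqrt{2m_x}\,(1+5\beta)\le2\beta\sqrt{m_x}\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$, and $9\beta\le1/2$, we obtain
\[
e^{\phi_x}\le1+\beta\big(b_xe_x+\alpha g_x+m_x/2\big).
\]
Now $\sum_xp_xb_xe_x=-V$ and $\sum_xp_xm_x=V+\alpha^2$. Averaging over $x\sim p$ and $x_t\sim q$, and applying \eqref{eq:value},
\[
\E\sum_xp_xe^{\psi_x}\le1+\beta\,\E_q\big[\alpha\bar g-V/2+\alpha^2/2\big]\le e^{2\beta\alpha h}.
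\]
Hence
\begin{equation}\label{eq:mart2}
e^{-2\beta\alpha ht}\sum_xW_x
\end{equation}
is a nonnegative supermartingale starting at $|\cA|\le k$.

\textbf{Step 3: Combine the two bounds.}
By Lemma \ref{lem:ville}, with probability at least $1-2\delta$, \eqref{eq:mart1} never exceeds $1/\delta$ and \eqref{eq:mart2} never exceeds $k/\delta$. Multiply these bounds and use $W_{x_*}\le\sum_xW_x$. For all $t\le n$,
\[
\sum_{s\le t}(u-y_s)\le2ht+\frac{\log(k/\delta^2)}{\beta\alpha}=2ht+\frac Bh\le3hn.
\]
The call therefore accepts.
\end{proof}

\subsection{Rank Analysis}\label{sec:var}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Suppose that $\bar g(z)>h$ and $V(z)<\bar g(z)^2/D$ for every $z\in\cA$. With $E_{xz}=|b_x(z)|/\bar g(z)$, the second inequality reads
\begin{equation}\label{eq:E}
\sum_xp_xE_{xz}^2<1/D\qquad\text{for every }z\in\cA.
\end{equation}
We construct a matrix that contradicts Lemma \ref{lem:trace}.

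\textbf{Step 1: A low-rank matrix with unit diagonal.}
Let $\lambda_x$ be an affine function witnessing \eqref{eq:G} for $g_x$. Define
\[
\tau_x=\frac{g_x(x)}h\in[0,\theta],\qquad s_z=\frac h{\bar g(z)}\in(0,1),\qquad
U_{xz}=\frac{1-\lambda_x(z)/\bar g(z)}{1-\tau_xs_x}.
\]
Taking $z=x$ in \eqref{eq:G} shows that $\lambda_x(x)=g_x(x)$, so $U_{xx}=1$. Each row of $U$ is an affine function of the vector $(z,1)/\bar g(z)\in\R^{d+1}$. In particular, $U$ has rank at most $d+2$. Also, \eqref{eq:G} gives
\[
|\bar g(z)-\lambda_x(z)|\le(1+\rho)|b_x(z)|+\rho\big(\bar g(z)-g_x(x)\big).
\]
Divide by $\bar g(z)(1-\tau_xs_x)$ and use $1-\tau_xs_x\ge1/2$:
\begin{equation}\label{eq:U}
|U_{xz}|\le\rho Q_{xz}+4E_{xz},\qquad\text{where } Q_{xz}=\frac{1-\tau_xs_z}{1-\tau_xs_x}.
\end{equation}

\textbf{Step 2: Condition (i).}
Individual entries of $Q$ can be close to $2$. We find a large set of actions on which their quadratic mean is at most $1+\eps/16$. Write
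\[
Q_{xz}=1+\kappa_x(s_x-s_z),\qquad \kappa_x=\frac{\tau_x}{1-\tau_xs_x}\in[0,1].
\]
The values $\kappa_x+2s_x$ lie in $[0,3]$, which is covered by at most $4/\sqrt\eps$ intervals of length $\sqrt\eps$. One of these intervals has $p$-probability at least $\sqrt\eps/4$. Let $\nu$ be $p$ conditioned on $\kappa_x+2s_x$ lying in that interval.

Let $\sigma$ be the standard deviation of $s$ under $\nu$. The standard deviation of $\kappa+2s$ is at most $\sqrt\eps/2$, so
\[
\operatorname{Cov}_\nu(\kappa,s)=\operatorname{Cov}_\nu(\kappa+2s,s)-2\sigma^2\le\tfrac12\sqrt\eps\,\sigma-2\sigma^2.
\]
For independent $x,z\sim\nu$, we have $\E[\kappa_x(s_x-s_z)]=\operatorname{Cov}_\nu(\kappa,s)$ and $\E(s_x-s_z)^2=2\sigma^2$. Therefore
\[
\|Q\|_\nu^2\le1+2\operatorname{Cov}_\nu(\kappa,s)+2\sigma^2\le1+\sqrt\eps\,\sigma-2\sigma^2\le1+\eps/8.
\]
Since $\nu_x\le4p_x/\sqrt\eps$, \eqref{eq:E} gives
\[
\|E\|_\nu^2\le\frac4{\sqrt\eps\,D}=\frac{\eps^2}{64(d+2)}.
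\]
Lemma \ref{lem:trace} and \eqref{eq:U} now yield the contradiction
\[
1\le\sqrt{d+2}\,\|U\|_\nu\le(1-\eps)(1+\eps/16)+\eps/2<1.
\]

\textbf{Step 3: Condition (ii).}
We first normalize the rows so that no entry exceeds $1$ in absolute value. Let $z(x)$ maximize $|U_{xz}|$ over $z$, and put
\[
U'_{xx'}=\frac{U_{x,z(x')}}{U_{x,z(x)}},\qquad E'_{xx'}=E_{x,z(x')}.
\]
The denominator has absolute value at least $U_{xx}=1$, and $Q_{xz}\le1/(1-\theta)$. By \eqref{eq:E} and \eqref{eq:U},
\[
U'_{xx}=1,\qquad |U'_{xx'}|\le\min\{1,\ \rho'+4E'_{xx'}\},\qquad \|E'\|_p<D^{-1/2}.
\]

Let $P(t)=\mathsf C_j(t/\rho')/\mathsf C_j(1/\rho')$. Then $P(1)=1$, and $|P|\le P(\rho')=1/\mathsf C_j(1/\rho')$ on $[-\rho',\rho']$. Convexity on $[\rho',1]$ and $\rho'\le1/2$ give
\[
|P(t)|\le P(\rho')+2\max\{|t|-\rho',0\}\qquad\text{for }|t|\le1.
\]
Apply $P$ to each entry of $U'$. The resulting matrix has unit diagonal, and its entries are bounded in absolute value by $P(\rho')+8E'_{xx'}$. Each row consists of the values of a polynomial of degree at most $j$ in $d+1$ variables, at points that do not depend on the row. The rank is thus at most $N_j$. Lemma \ref{lem:trace} gives
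\[
1\le\sqrt{N_j}\,\big(P(\rho')+8\|E'\|_p\big)<(1-\eps)+\eps,
\]
which is again a contradiction.
\end{proof}

\section{Lower Bounds for All Algorithms}\label{sec:lower}

\subsection{From Codes to Regret}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $v_1,\dots,v_N\in\R^{d-1}$ be unit vectors with coherence at most $\mu\in(0,1)$. Let $\eps\in[0,1]$ and $(1-\eps)\mu\le\rho\le1/2$. Put
\[
K=\min\{N,\ \mu^{-2}\eps^{-5/2}\},\qquad M=1+\lfloor(8\eps)^{-1/2}\rfloor,
\]
with $K=N$ and $M=1$ if $\eps=0$. There is a set $\cX\subset\R^d$ of $NM+1$ actions with the following properties.
\begin{enumerate}
\item[(a)] For every algorithm and every $T\ge K$, some $\rho$-GAM instance has $\E R_T\ge\sqrt{KT}/300$.
\item[(b)] For every $\Delta\in(0,1/32]$, there is a linear instance with gap $\Delta$ on which every $\rho$-consistent algorithm has $\liminf_{T\to\infty}\E R_T/\log T\ge K/(400\Delta)$.
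\end{enumerate}
\end{theorem}

\begin{remark}
The construction uses $M$ scaled copies of the code. An optimal action hidden in one copy changes the rewards in its own direction, and slightly changes those in its own copy. All other rewards are unchanged. A single copy would give $\eps^{-2}$ in place of $\eps^{-5/2}$.
\end{remark}

\begin{proof}
\textbf{Step 1: The actions and a linear instance.}
Let
\[
\cC=\{1+i\sqrt{8\eps}:0\le i<M\}\subset[1,2],\qquad \cZ=\{0\}\cup\{cv_i:c\in\cC,\ i\in[N]\}.
\]
The action indexed by $z\in\cZ$ has feature vector $(-\|z\|_2^2,z)\in\R^d$. Fix $\Delta\in(0,1/32]$. The function $f^\circ(z)=-\Delta\|z\|_2^2$ is linear in the features. Its unique optimal action is $0$, and its gap is $\Delta$.

\textbf{Step 2: The alternatives.}
Fix $z_*\in\cZ\setminus\{0\}$ and define
\[
\gamma(z)=\|z-z_*\|_2^2,\qquad S(z)=\|z\|_2^2+\|z_*\|_2^2\le8.
\]
Let $G(z)$ be the point of the interval $[\gamma(z)/(1+\rho),\ \gamma(z)/(1-\rho)]$ closest to $S(z)$. Set
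\[
f^{z_*}(z)=\Delta\big(\|z_*\|_2^2-G(z)\big),\qquad \ell(z)=\Delta\big(\|z_*\|_2^2-\gamma(z)\big).
\]
The function $\ell$ is linear in the features, with parameter $(\Delta,2\Delta z_*)$. The function $G$ vanishes only at $z_*$, so $z_*$ is the unique optimal action of $f^{z_*}$ and the gap of $z$ is $\Delta G(z)$. By construction $|\gamma-G|\le\rho G$. Hence $f^{z_*}$ is a $\rho$-GAM instance.

We have $f^{z_*}-f^\circ=\Delta(S-G)$. Substituting $\gamma=S-2\langle z,z_*\rangle$ in the endpoints of the interval gives
\begin{equation}\label{eq:diff}
|S(z)-G(z)|\le\frac{\max\{2|\langle z,z_*\rangle|-\rho S(z),\ 0\}}{1-\rho}\le S(z).
\end{equation}
In particular $0\le G\le16$, so Assumption \ref{ass:bound} holds. Also $G(0)=S(0)\ge1$. The two instances therefore agree at the action $0$, which has gap at least $\Delta$ under $f^{z_*}$.

\textbf{Step 3: Information from one observation.}
Write $z_*=cv_i$ and $z=c'v_{i'}$. We apply \eqref{eq:diff} in three cases.
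\begin{itemize}
\item If $i'=i$, then $|S-G|\le8$.
\item If $i'\ne i$ and $c'=c$, then $2|\langle z,z_*\rangle|\le\mu S$. Since $\mu-\rho\le\eps\mu$, we get $|S-G|\le16\eps\mu$.
\item If $i'\ne i$ and $c'\ne c$, then $2cc'=S-(c-c')^2\le S-8\eps\le(1-\eps)S$. Hence $2|\langle z,z_*\rangle|\le\rho S$, and $S=G$.
\end{itemize}
Now fix $z\ne0$ and draw $z_*$ uniformly from $\cZ\setminus\{0\}$. The first two cases have probabilities at most $1/N$ and $1/M$. Since $\eps^2/M\le\sqrt8\,\eps^{5/2}$,
\begin{equation}\label{eq:avg}
\E_{z_*}\big(f^{z_*}(z)-f^\circ(z)\big)^2\le\Delta^2\left(\frac{64}N+\frac{256\eps^2\mu^2}M\right)\le\frac{800\Delta^2}K.
\end{equation}

\textbf{Step 4: Change of measure.}
Let $R^\circ$ be the expected regret under $f^\circ$, and let $R'$ be the largest expected regret among the alternatives. Under $f^\circ$, the expected number of plays of nonzero actions is at most $R^\circ/\Delta$. By \eqref{eq:avg} and Lemma \ref{lem:kl}, the divergence from $f^\circ$ to some alternative is at most $400\Delta R^\circ/K$.

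Consider the event that $0$ is played at least $T/2$ times. If it occurs, the regret under the alternative is at least $T\Delta/2$. If it fails, the same is true under $f^\circ$. Lemma \ref{lem:kl} therefore gives
\begin{equation}\label{eq:BH}
R^\circ+R'\ge\frac{T\Delta}4\exp\left(-\frac{400\Delta R^\circ}K\right).
\end{equation}

For a $\rho$-consistent algorithm, the left side is at most $T^{o(1)}$, because there are finitely many alternatives. Taking logarithms proves (b).

For (a), choose $\Delta=\sqrt{K/T}/32$ and write $\max\{R^\circ,R'\}=r\sqrt{KT}$. Then \eqref{eq:BH} gives $r\ge e^{-12.5r}/256$, which implies $r>1/300$.
\end{proof}

\subsection{Matching the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $n=d-1$, and take $d$ large enough that $\rho\le1/2$.

For $a\le1.68$, use the first family in Lemma \ref{lem:codes}, with $N=n^2/2$ and $\mu=n^{-1/2}$. Set
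\[
\eps=\min\big\{1,\ \max\{1-a,0\}+d^{-2/5}\big\}.
\]
Since $\rho/\mu=a\sqrt{1-1/d}\ge\min\{a,1\}-1/d$, we have $\rho\ge(1-\eps)\mu$. Moreover $\eps\le2\max\{1-a,d^{-2/5}\}$, so $\min\{N,n\eps^{-5/2}\}$ is at least a universal constant times $K(d,a)$, and at most $K(d,a)$. Finally $M\le1+d^{1/5}$, so $NM+1\le d^3$. Theorem \ref{thm:lower} gives both claims.

For $a\ge2.01$, use the second family, with $N=n^3/4$ and $\mu=2n^{-1/2}$. For large $d$ we have $\rho\ge\mu$. Apply Theorem \ref{thm:lower} with $\eps=0$.
\end{proof}

The location of the first threshold does not depend on the restriction to special dimensions.

\begin{corollary}[Every Large Dimension]\label{cor:all}
Fix $a>1$ and let $\rho=a/\sqrt d$. For all sufficiently large $d$, the conclusions of Theorem \ref{thm:lower} hold with $K=(1-o(1))d^{3/2}$ and $K+1$ actions.
\end{corollary}

\begin{proof}
We use a variant of the construction of \citet{wocjan2005}. Let $m\equiv3\pmod4$ be the largest such prime with $m^2+m+1\le d-1$. The prime number theorem for arithmetic progressions gives $m=(1-o(1))\sqrt d$. Paley's construction gives a Hadamard matrix of order $m+1$.

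Index coordinates by the points of the projective plane of order $m$. For each line and each row of the Hadamard matrix, place that row on the $m+1$ points of the line and normalize. Distinct vectors on the same line are orthogonal. Two different lines share exactly one point. We obtain $(m+1)(m^2+m+1)$ unit vectors of coherence $1/(m+1)$, which is at most $\rho$ for large $d$. Apply Theorem \ref{thm:lower} with $\eps=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two regret bounds that \citet{liu2025} obtain by phased elimination are attainable at $\rho=a/\sqrt d$, for a constant $a$, exactly when $a<1$. The optimal dimension factor grows as $d(1-a)^{-5/2}$ until it reaches $d^2$. It is $d^2$ throughout $1\le a<8^{1/4}$, and $d^3$ throughout $2<a<96^{1/6}$.

Several questions remain. We have not determined the factor for $8^{1/4}\le a\le2$ or for $a\ge96^{1/6}$. By Theorem \ref{thm:lower}(b), extending the $d^2$ plateau to a value $a$ would also show that families of unit vectors in $\R^{d-1}$ with coherence $a/\sqrt d$ have $O(d^2)$ members. Our matching lower bounds require $d-1$ to be a power of $4$; just above the threshold, Corollary \ref{cor:all} gives only $d^{3/2}$ in general dimensions. Finally, Level Search solves a saddle point problem in every round. We have not shown that the same guarantees are possible with the $O(\log T)$ batches used by phased elimination.

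\appendix
\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Trace and Rank]\label{lem:trace}
If a real square matrix $U$ has unit diagonal and rank at most $r$, then $\sqrt r\,\|U\|_\nu\ge1$ for every distribution $\nu$.
\end{lemma}

\begin{proof}
The matrix with entries $\sqrt{\nu_x\nu_z}\,U_{xz}$ has trace $1$, rank at most $r$ and Frobenius norm $\|U\|_\nu$. Its trace is at most the sum of its singular values. By Cauchy--Schwarz, this sum is at most $\sqrt r\,\|U\|_\nu$.
\end{proof}

\begin{lemma}[Maximal Inequality {\citep[Theorem 3.9]{book}}]\label{lem:ville}
A nonnegative supermartingale starting at $m>0$ ever exceeds $m/\delta$ with probability at most $\delta$. In particular, under Assumption \ref{ass:noise}, for every $h>0$,
\[
\Pr\Big(\max_{t\le n}\Big|\sum_{s\le t}\eta_s\Big|>hn\Big)\le2e^{-h^2n/2}.
\]
\end{lemma}

The second statement follows by applying the first to $\exp(\pm h\sum_{s\le t}\eta_s-h^2t/2)$.

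\begin{lemma}[Change of Measure {\citep[Lemma 15.1 and Theorem 14.2]{book}}]\label{lem:kl}
Let $\mathbb P$ and $\mathbb P'$ be the laws of the history of one algorithm over $T$ rounds, under mean rewards $f$ and $f'$ with standard Gaussian noise. Let $n_z$ be the number of plays of action $z$. Then
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\frac12\sum_z\E_{\mathbb P}[n_z]\,\big(f(z)-f'(z)\big)^2,
\]
and every event $A$ satisfies $\mathbb P(A^c)+\mathbb P'(A)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\,\|\,\mathbb P'))$.
\end{lemma}

\begin{lemma}[Kerdock and Delsarte--Goethals Codes]\label{lem:codes}
Let $n\ge16$ be a power of $4$. Then $\R^n$ contains $n^2/2$ unit vectors of coherence at most $1/\sqrt n$, and $n^3/4$ unit vectors of coherence at most $2/\sqrt n$.
\end{lemma}

\begin{proof}
For $r\in\{0,1\}$ there is a binary code of length $n$ that is closed under complementation, has $n^{r+2}/2^r$ words, and has minimum distance $(n-2^r\sqrt n)/2$ \citep[Chapter 15, \S5]{ms1977}. The case $r=0$ is due to \citet{kerdock1972}, and the case $r=1$ to \citet{dg1975}.

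Keep one word from each complementary pair and map its bits to $\pm1/\sqrt n$. The distance bound applies both to two retained words and to one word and the complement of the other. It bounds the absolute value of their inner product by $2^r/\sqrt n$.
\end{proof}

\end{document}
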